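# Nearly tight moment bounds for the Thomson problem at level $O(\sqrt N\log^2N)$ from force balance and covering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent solutions of the Thomson problem for small $N$ use semidefinite bounds that couple three or four charges. For general $N$, the moment hierarchy of such bounds is known to reach the minimal energy at level $N$. We impose on the hierarchy three conditions that every minimizer satisfies: the charges are separated, the forces balance, and no large cap is empty. We prove that the error at level $t$ is then at most $N^C\exp(-ct/(\sqrt N\log N))$, for every $N$. Level $O(\sqrt N\log^2N)$ therefore gives any inverse-polynomial accuracy, witnessed by a sum-of-squares identity with a small residual. If the minimizer is nondegenerate and unique up to isometry, the bound is exact from level $O(\sqrt N\log N\log(N/\lambda))$ on. Here $\lambda$ is a lower bound for the quadratic growth of the energy and for the gaps between the inner products of the minimizer. The main tool is a unique continuation estimate, by which the positions of few charges in equilibrium determine the field of the others. The level counts points; we do not bound polynomial degrees or running times.

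## 1. Introduction

**1.1. The size of a nearly tight bound.** For a finite set $X\subset\mathbb S^2$ put
$$E(X)=\sum_{\{x,y\}\subset X}\frac1{|x-y|},\qquad E_N^*=\min_{|X|=N}E(X).$$
The Thomson problem asks for the minimizers. Xie [21] solved the cases $N=9,10$ from a three-point bound that is within $10^{-50}$ of $E^*_N$. That work shows that a nearly tight bound can suffice for an exact result, and it leaves open when such a bound exists. Already for $N=11$, the three-point bounds computed in [22] miss by about $4\cdot10^{-2}$, and the proof uses a four-point bound.

How many points must a nearly tight bound couple as $N$ grows? De Laat [6] defined a hierarchy whose level $t$ is a $2t$-point bound, and proved that it is exact at level $N$. We show that, once simple optimality conditions are added, about $\sqrt N$ points give a nearly tight bound.

**1.2. Approach: reading the field from the charges.** For an interaction of range $N^{-1/2}$, conditioning on the $O(\sqrt N)$ points near a circle would decouple its two sides. The Coulomb interaction crosses the circle through multipole moments, and each moment depends on all the points on one side. A relaxation of low level cannot condition on them directly. We use force balance instead, in four steps.

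1. *Sampling.* Take two charge distributions that have the same point charges in a cap and hold them in equilibrium. The difference of their potentials is critical on a fine net, so it is exponentially close to a constant near the center of the cap.
2. *Propagation.* This smallness spreads into the unit ball along circles orthogonal to the sphere. Up to logarithms, a cap with $M$ charges controls the field to depth $M/\sqrt N$.
3. *Rounding.* Caps of suitable sizes along a circle of latitude determine the whole interaction across it. Sweeping the circle over the sphere turns a solution of the relaxation into a random configuration with almost the same energy.
4. *Exactness.* At a unique nondegenerate minimizer, the rounding error is a small multiple of the excess energy of the random configuration, and can be absorbed.

**1.3. Main results.** Let $N\ge2$ and $\delta=N^{-1/2}$. The letters $c,C$ denote positive absolute constants, which may change from line to line. Write $B(p,r)=\{x\in\mathbb S^2:|x-p|<r\}$.

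Call a set *separated* if its distances are at least $\delta/5$. Let $\mathcal I$ be the family of separated subsets of $\mathbb S^2$, and $\mathcal I_k$ the compact space of those with at most $k$ points. A *$k$-point function* is a function on $\mathcal I$ of the form
$$\Phi(X)=\sum_{S\subset X,\ |S|\le k}f(S),$$
with $f$ bounded and Borel. Its *kernel* $f$ is unique, by Möbius inversion. The product of a $j$-point and a $k$-point function is a $(j+k)$-point function.

For $x\in X$, let $F(x;X)$ be the tangential gradient at $x$ of the potential of $X\setminus\{x\}$. With $\chi(s)=\min(1,\max(0,s-1))$, put
$$P(X)=(|X|-N)^2+\sum_{x\in X}|F(x;X)|^2+\int_{\mathbb S^2}\prod_{x\in X}\chi\Big(\frac{|x-p|}{\kappa\delta}\Big)\,dp. \tag{1}$$
Here $\kappa$ is the absolute constant of Lemma 3.1, which shows that every minimizer is separated and has $P=0$. The function $P$ is a $k_0$-point function with continuous kernel, for an absolute constant $k_0$ fixed in Section 2.

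For $t\ge k_0$, consider functionals $L(\Phi)=\int f\,d\nu$ on $2t$-point functions, where $\nu$ is a finite signed measure on $\mathcal I_{2t}$. Call $L$ *feasible* if
$$L(1)=1,\qquad L(P)=0,\qquad L(\Phi^2)\ge0\ \text{ for every $t$-point function }\Phi .$$
Let $E_{N,t}$ be the infimum of $L(E)$ over feasible $L$. Evaluation at a minimizer is feasible, so $E_{N,t}\le E_N^*$.

De Laat also requires $\nu\ge0$ and prescribes its mass on sets of each size. His bound, with separation $\delta/5$ and the single extra equation $L(P)=0$, lies between $E_{N,t}$ and $E_N^*$. Both theorems below therefore hold for it too.

**Theorem 1.1.** *For all $N\ge2$ and $t\ge k_0$,*
$$0\le E_N^*-E_{N,t}\le N^C\exp\Big(-\frac{c\,t}{\sqrt N\log N}\Big).$$

The dual statement is that certificates with a residual, in the spirit of [21], exist for every $N$.

**Corollary 1.2.** *Let $0<\eta<1$ and $t\ge C\sqrt N\log N\log(N/\eta)$. There are rationals $B>E_N^*-\eta$ and $M\ge0$, and $t$-point functions $\Phi_1,\dots,\Phi_m$ whose kernels are polynomials with rational coefficients, such that*
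$$E-B+MP=\sum_i\Phi_i^2+R\quad\text{on }\mathcal I,$$
*where the kernel of $R$ is bounded by $2^{-N}\eta$.*

Evaluating this identity at a minimizer gives $E_N^*\ge B-\eta$.

For exactness, fix a minimizer $X_*$. A *copy* is an image of $X_*$ under $O(3)$. For an $N$-point set $Y$, let $d(Y)$ be the minimum of $(\sum_i|y_i-x_i|^2)^{1/2}$ over all copies and all labelings. Let $\mathcal A=\{x\cdot x':x,x'\in X_*\}$.

**Theorem 1.3.** *Suppose that for some $\lambda\in(0,1]$:*

*(a) $E(Y)\ge E_N^*+\lambda\,d(Y)^2$ for every $N$-point set $Y$;*

*(b) distinct elements of $\mathcal A$ differ by at least $\lambda$.*

*Then $E_{N,t}=E_N^*$ for all $t\ge C\sqrt N\log N\log(N/\lambda)$.*

By compactness, such a $\lambda$ exists whenever the minimizer is unique up to isometry and its Hessian is positive definite transversally to the rotations. The level in Theorem 1.3 is $o(N)$ provided $\log(1/\lambda)=o(\sqrt N/\log N)$.

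**1.4. Contributions.**

- *A rate for every $N$.* Theorem 1.1 assumes nothing about the minimizers. To our knowledge, it is the first proof that a bound coupling $o(N)$ points approximates $E_N^*$ with additive error tending to zero.
- *A criterion for exactness.* De Laat [6, Section 1] notes the lack of a sharpness criterion for bounds with more than two points. Theorem 1.3 gives one for the strengthened hierarchy, with an explicit order for the level.
- *Unique continuation for equilibria.* Proposition 5.2 determines the field across a circle, to accuracy $e^{-c\Lambda}$, from $O(\Lambda\sqrt N\log N)$ well-distributed charges in equilibrium, for $C\log N\le\Lambda\le\sqrt N$.

**1.5. Related work.** *Energy bounds.* Two-point bounds are due to Yudin [23], and Cohn and Kumar [3] identified a large class of sharp cases. Cohn and Woo [4] introduced three-point energy bounds, which settle $N=8$ in [11]. The hierarchy of [6] extends the packing hierarchy of de Laat and Vallentin [7]. The separation and covering estimates in Section 3 are classical in substance; see Dahlberg [5], and Wagner [19] for the energy estimate.

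*Convergence of hierarchies.* Gradient equations were added to sum-of-squares relaxations by Nie, Demmel and Sturmfels [15]. Nie [14] proved finite convergence under second-order conditions. Rates such as that of Fang and Fawzi [8] concern the polynomial degree rather than the number of points. Gluing local distributions along a decomposition goes back to Vorob'ev [18] and underlies the treewidth bounds of [2, 20]. Those bounds do not apply directly here, because all pairs interact. With dense interactions a linear level can be necessary [10]. The anchor triples in Section 7 are taken from [21].

*Unique continuation.* Exponential sampling estimates like Lemma 4.1 are due to Madych and Nelson [13]. Stability for the Cauchy problem is treated in [1, 12], and for nonlocal operators in [17]. We need the precise dependence of the exponent on the size of the cap, and prove it directly. Our multiscale arrangement of caps resembles the fast multipole method [9].

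**1.6. Organization.** Section 2 extracts local distributions from a feasible functional, and Section 3 justifies the constraints. Sections 4 and 5 contain the analysis. Section 6 proves Theorem 1.1 and Corollary 1.2. Sections 7 and 8 prove Theorem 1.3, and Section 9 discusses the scope.

## 2. Local distributions of the relaxation

Take a maximal $\delta/20$-separated set of centers, and let $Q_1,\dots,Q_n$ be the corresponding Voronoi partition into Borel *cells*. A separated set has at most one point in each cell. We have $n\le CN$, and a cap of radius $r\ge\delta$ meets at most $Cr^2N$ cells. Number the cells so that the heights (third coordinates) of their centers satisfy $h_1\le\dots\le h_n$. Fix $k_0\ge3$ such that every cap of radius $2\kappa\delta$ meets at most $k_0$ cells.

We identify a set $V$ of cells with its union, and write $\#V$ for the number of its cells. Suppose a bounded Borel function $\Phi$ depends only on $X\cap V$. Its kernel $f(S)=\sum_{T\subset S}(-1)^{|S\setminus T|}\Phi(T)$ vanishes unless $S\subset V$, so $\Phi$ is a $\#V$-point function.

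Let $L$ be feasible and $\#V\le t$. If such a $\Phi$ is nonnegative, it is the square of a $t$-point function, so $L(\Phi)\ge0$. By dominated convergence, $L$ defines a probability law $\pi_V$ for $X\cap V$. These laws agree on common cells. In particular $L(E)\ge0$, because $E$ is a sum of nonnegative functions of two cells.

For $\#V\le t-k_0$ and $Z=X\cap V$, define the *conditional density* $\mu_V(Z)$, a positive measure on $\mathbb S^2$, as follows. Its value on a Borel set $T\subset Q_a$ is the conditional probability under $\pi_{V\cup Q_a}$, given $Z$, that $X$ meets $T$.

**Lemma 2.1.** *For $\pi_V$-almost every $Z$, the measure $\mu=\mu_V(Z)$ has the following properties.*

1. *On $V$ it is the counting measure of $Z$, and its total mass is $N$.*
2. *At each $x\in Z$, the potential of $\mu$ with the atom at $x$ removed has zero tangential gradient.*
3. *$Z$ meets every cap of radius $3\kappa\delta$ contained in $V$.*
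4. *Every cap of radius $\delta/20$ has $\mu$-mass at most one.*

*Moreover, if $t\ge n$ then $E_{N,t}=E_N^*$.*

*Proof.* Put $F_a(X)=F(x;X)$ if $X\cap Q_a=\{x\}$, and $F_a(X)=0$ if the cell is empty. The middle term of (1) is $\sum_a|F_a|^2$. The integrand $\Psi_p$ in (1) is a nonnegative function of at most $k_0$ cells. So $L$ is nonnegative on each of $(|X|-N)^2$, $|F_a|^2$ and $\Psi_p$. Since $L(P)=0$, it vanishes on the first two, and on $\Psi_p$ for almost every $p$.

By Cauchy–Schwarz, $L(G\cdot(|X|-N))=0$ and $L(GF_a)=0$ for every bounded Borel function $G$ of $Z$. Take $Q_a\subset V$, and expand $|X|$ and $F_a$ as sums over one further cell. This gives 1 and 2.

Fix a countable dense set of $p$ with $L(\Psi_p)=0$. We have $\Psi_p=1$ when $B(p,2\kappa\delta)$ is empty, and 3 follows.

For a cap $T$ of radius $\delta/12$ and $G\ge0$, the function $G\cdot(1-|X\cap T|)$ is nonnegative and depends on at most $t$ cells. Hence $\mu(T)\le1$ almost surely. A countable dense family of such caps gives 4.

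If $t\ge n$, the law on all cells is carried by $N$-point sets, so $L(E)\ge E_N^*$. ∎

## 3. Domain reduction: separation and covering

**Lemma 3.1.** *There is an absolute constant $\kappa\ge1$ such that every minimizer $X$ is separated, satisfies $F(x;X)=0$ for all $x\in X$, and meets every cap of radius $\kappa\delta$.*

*Proof.* Let $U(z)=\sum_{x\in X}|z-x|^{-1}$, and let $U_x$ be this sum without the term of $x$. Each $x\in X$ minimizes $U_x$ on the sphere. Hence $F(x;X)=0$, and $U_x(x)$ is at most the spherical mean $N-1$.

Put $\rho=1-\delta$. For unit vectors, $|\rho x-y|^2=\delta^2+\rho|x-y|^2$, so
$$|x-y|^{-1}\ge\rho\,|\rho x-y|^{-1}. \tag{2}$$
The Legendre polynomials $P_k$ are positive definite kernels, so
$$\sum_{x,y\in X}|\rho x-y|^{-1}=\sum_k\rho^k\sum_{x,y\in X}P_k(x\cdot y)\ge N^2 .$$
Thus $2E(X)\ge\rho(N^2-N/\delta)\ge N^2-2N^{3/2}$. Summing $U_x(z)\ge U_x(x)$ over $x$ gives
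$$U\ge N-2\sqrt N \tag{3}$$
on the sphere, and then in the ball by the minimum principle.

Let $x\ne y$ lie in $X$, and let $W$ be the potential of $X\setminus\{x,y\}$. By (2) and (3),
$$W(x)\ge\rho W(\rho x)\ge\rho(N-4\sqrt N)\ge N-5\sqrt N .$$
So $|x-y|^{-1}=U_x(x)-W(x)<5\sqrt N$, and $X$ is separated.

The gradient in $\mathbb R^3$ of $U_x$ at $x$ is radial, of length $U_x(x)/2$. By separation, the Hessian of $U_x$ is at most $C\delta^{-3}$ on the ball $|z-x|\le\delta/10$. Therefore $U\le N+C\sqrt N$ on the boundaries of these balls, and outside them by the maximum principle.

Suppose $B(p,r)$ is empty and $r\ge\delta$. On the ball $|z-p|<r/2$, the function $N+C\sqrt N-U$ is harmonic and nonnegative. By (3), its value at $p$ is $O(\sqrt N)$. Hence $|\nabla U(p)|\le C\sqrt N/r$. But the radial derivative of $U$ at $p$ is $-U(p)/2\le-N/4$. So $r\le C\delta$. ∎

## 4. Unique continuation from a cap

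Let $\sigma$ be a finite signed measure on $\mathbb S^2$ with total mass zero. Put
$$\|\sigma\|=\sup\Big\{\int f\,d\sigma: f\text{ is 1-Lipschitz}\Big\},\qquad U^\sigma(z)=\int\frac{d\sigma(x)}{|z-x|}.$$
We say that $\sigma$ is *silent* on $B(p,r)$ if it vanishes there, and every cap of radius $3\kappa\delta$ inside $B(p,r)$ contains a zero of the tangential gradient of $U^\sigma$.

Throughout this section, $\delta\le r\le1$, $\|\sigma\|\le1$, and $\sigma$ is silent on $B(p,r)$. Multiplying by a Lipschitz cutoff shows that
$$|f|+|\nabla f|\le N^C\text{ on }\mathbb S^2\setminus B(p,r/2)\quad\Longrightarrow\quad\Big|\int f\,d\sigma\Big|\le N^{C'}. \tag{4}$$

Force balance controls the potential only up to a constant. We therefore work with $u=\Delta_SU^\sigma$, where $\Delta_S$ is the Laplacian of the unit sphere, acting on the direction of $z$. The function $u$ is harmonic off the support of $\sigma$. With $q=q(z,x)=(z-x)\cdot(z-x)$,
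$$u(z)=\int\Big(3\big(z\cdot z-(z\cdot x)^2\big)q^{-5/2}-2(z\cdot x)\,q^{-3/2}\Big)d\sigma(x). \tag{5}$$
The dot product is extended bilinearly to complex vectors.

**4.1. Sampling.** We use the two-constants theorem [16, Section 4.3]. If a holomorphic function on a plane domain is bounded by $A$, and by $m\le A$ on part of the boundary, then it is bounded by $m^\omega A^{1-\omega}$, where $\omega$ is the harmonic measure of that part. On the two halves of the unit disc this gives
$$|f|\le A\text{ on the disc},\quad|f|\le m\text{ on }(-1,1)\quad\Longrightarrow\quad|f(\zeta)|\le m(A/m)^{2|\zeta|}. \tag{6}$$

**Lemma 4.1.** *Let $g$ be holomorphic on the unit ball of $\mathbb C^2$, with $|g|\le1$. Suppose every real $\xi$ with $|\xi|\le1/2$ is within $\eta$ of a real zero of $g$. Then $|g|\le Ce^{-c/\eta}$ on the complex ball $|\xi|\le1/64$.*

*Proof.* We may assume $k=1/(40\eta)\ge1$. Put $G(\xi)=g(\xi)e^{-k\xi\cdot\xi}$, so that $|G|\le e^k$. Let $m$ be the supremum of $|G|$ on the real unit ball.

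Suppose $m\ge e^{-k/32}$. Then $m$ is attained at a real $\xi_0$ with $|\xi_0|\le1/4$. For real $|\xi|\le1/2$ and a real unit vector $v$, apply (6) to $G(\xi+\zeta v/2)$. It bounds this function by $e^2m$ on $|\zeta|=1/(2k)$. By Cauchy's estimate, $|\partial_vG(\xi)|\le30km$. Since $G$ has a real zero within $\eta$ of $\xi_0$, we get $m\le30k\eta m<m$, a contradiction.

So $m<e^{-k/32}$, and $|g|\le e^{-k/64}$ on the real ball of radius $1/8$. A complex point of norm at most $1/64$ has the form $\xi+\zeta v/16$, with $\xi,v$ real, $|\xi|\le1/64$, $|v|=1$ and $|\zeta|\le1/4$. There (6) gives $|g|\le e^{-k/128}$. ∎

**4.2. From the sphere into space.**

**Lemma 4.2.** *There is an absolute $c_0\in(0,1)$ such that $|u(z)|\le N^Ce^{-cr/\delta}$ for all $z\in\mathbb R^3$ with $|z-p|\le c_0r$.*

*Proof.* Let $z\in\mathbb C^3$ with $|z-p|\le r/50$, and let $x\notin B(p,r/2)$. Then $q/|p-x|^2$ is within $1/2$ of $1$. By (4), the functions $U^\sigma$ and $u$ are holomorphic and bounded by $N^C$ on this complex ball. We may thus assume that $r/\delta$ is large.

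Identify $p^\perp$ with $\mathbb R^2$ and use the chart
$$x(\xi)=w+\sqrt{1-w\cdot w}\;p,\qquad w=r\xi/200,\qquad|\xi|<1 .$$
The two partial derivatives of $U^\sigma(x(\xi))$ are bounded by $N^C$. By silence, they have real zeros as in Lemma 4.1, with $\eta=C\delta/r$. So they are bounded by $N^Ce^{-cr/\delta}$ for complex $|\xi|\le1/64$.

In this chart, $r^2\Delta_S$ has bounded holomorphic coefficients and no term of order zero. Hence $|u(x(\xi))|\le\varepsilon_0:=N^Ce^{-cr/\delta}$ for complex $|\xi|\le1/128$. Apply Cauchy's estimate $k$ times, shrinking the radius by $1/(256k)$ each time. This gives
$$|(\tfrac14-\Delta_S)^ku|\le(Ck/r)^{2k}\varepsilon_0\quad\text{on }B(p,cr).$$

For $x$ in this cap, put $v(s,x)=e^{s/2}u(e^sx)$. This function is holomorphic for $|s|\le cr$. It is even in $s$, because
$$e^{s/2}|e^sx-x'|^{-1}=(2\cosh s-2x\cdot x')^{-1/2}.$$
Harmonicity of $u$ reads $\partial_s^2v=(\frac14-\Delta_S)v$. The Taylor series in $s$ now gives
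$$|v(s,x)|\le\varepsilon_0+\varepsilon_0\sum_{k\ge1}\frac{(Ck|s|/r)^{2k}}{(2k)!}\le2\varepsilon_0$$
when $|s|/r$ is below a small absolute constant. ∎

**4.3. Propagation into the ball.**

**Lemma 4.3.** *Let $|z|<1$ and suppose $\tau_0:=(1-|z|^2)/|z-p|^2\ge1/4$. Then*
$$|u(z)|\le N^C\exp\Big(-c\,\frac r\delta\min(1,r\tau_0)\Big).$$

*Proof.* By Lemma 4.2 we may assume $|z-p|>c_0r$. The inversion $w\mapsto p+2(w-p)/|w-p|^2$ is an involution. It sends $x\in\mathbb S^2\setminus\{p\}$ to a point $b_x\in p^\perp$, and $z$ to $b-\tau_0p$ with $b\in p^\perp$. Let $z(\tau)$ be the image of $b-\tau p$:
$$z(\tau)=p+\frac{2(b-(1+\tau)p)}{\Theta(\tau)},\qquad\Theta(\tau)=(1+\tau)^2+|b|^2 .$$
For real $\tau>0$ we have $|z(\tau)-p|=2\,\Theta(\tau)^{-1/2}$. Put $T=2/(c_0r)$. Then $|b|<T$ and $\tau_0<T$, while $|z(\tau)-p|\le c_0r$ for $\tau\ge T$.

The distance formula for inversions gives the identity of rational functions
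$$q(z(\tau),x)=|x-p|^2\,\frac{(\tau+i|b-b_x|)(\tau-i|b-b_x|)}{(1+\tau+i|b|)(1+\tau-i|b|)} .$$
Let $\operatorname{Re}\tau\ge1/8$ and $x\notin B(p,r/2)$, so that $|b_x|\le4/r$. The four factors have real part at least $1/8$ and differ from each other by at most $C/r$. Hence $|q|\ge N^{-C}$, and $q$ has a square root that is holomorphic in $\tau$ and continuous in $x$. It is smooth in $x$ because $q$ is. Also $|\Theta(\tau)|\ge|1+\tau|$, so $|z(\tau)|\le N^C$. By (4) and (5), the function $u(z(\tau))$ extends holomorphically to this half-plane and is bounded there by $N^C$.

On the ray $[T,\infty)$ it is bounded by $N^Ce^{-cr/\delta}$, by Lemma 4.2. In the half-plane $\operatorname{Re}\tau>\tau_0/2$ slit along this ray, the harmonic measure of the slit is
$$\frac2\pi\operatorname{Re}\arcsin\frac{\tau-\tau_0/2}{T-\tau_0/2}.$$
At $\tau=\tau_0$ this is at least $\tau_0/(\pi T)\ge cr\tau_0$. The two-constants theorem finishes the proof. ∎

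## 5. The field across a circle of latitude

Fix $\Lambda$ with
$$C_1\log N\le\Lambda\le\sqrt N, \tag{7}$$
where $C_1$ is a sufficiently large absolute constant. Put $\ell_0=\Lambda\delta$ and $\theta=c_0/2$. The *scales* are the numbers $\ell=2^i\ell_0\le1$ with $i\ge0$. For each scale choose a maximal $\theta\ell$-separated set $\mathcal N_\ell\subset\mathbb S^2$. For $h\in[-1,1]$, the *windows at height $h$* are the caps
$$B\big(p,\sqrt{\ell_0\ell}\,\big),\qquad p\in\mathcal N_\ell,\quad|p_3-h|\le2\ell .$$
Let $W(h)$ be the set of cells that meet one of these windows.

The radius $\sqrt{\ell_0\ell}$ is the smallest for which Lemma 4.3 gives accuracy $e^{-c\Lambda}$ at depth $\ell$. With this choice all scales cost equally many cells.

**Lemma 5.1.** *The windows at height $h$ cover the strip $|x_3-h|\le\ell_0$, and $\#W(h)\le C\Lambda\sqrt N\log N$. For each cell $Q_a$, the set of $h$ with $Q_a\subset W(h)$ is an interval containing $h_a$.*

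*Proof.* The windows of scale $\ell_0$ cover the strip. A band of height $C\ell$ has area $O(\ell)$, so there are at most $C/\ell$ windows of scale $\ell$. Each meets at most $C\ell_0\ell N$ cells. This gives $C\Lambda\sqrt N$ cells for each of $O(\log N)$ scales.

If $Q_a$ meets $B(p,\sqrt{\ell_0\ell})$, then $|p_3-h_a|\le2\ell$. So the set of heights in question is a union of intervals containing $h_a$. ∎

**Proposition 5.2.** *There is an absolute $c_1>0$ such that the following holds with $\varepsilon=e^{-c_1\Lambda}$. Let $\sigma$ have total mass zero and be silent on every window at height $h$. Let $\sigma^-$ and $\sigma^+$ be its restrictions to $x_3<h$ and $x_3>h$. Then $|\sigma^-(\mathbb S^2)|\le\varepsilon\|\sigma\|$, and*
$$|U^{\sigma^-}(y)|+|\nabla U^{\sigma^-}(y)|\le\varepsilon\|\sigma\|\qquad(y\in\mathbb S^2,\ y_3\ge h-\delta).$$
*The same bound holds for $\sigma^+$ when $y_3\le h+\delta$.*

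*Proof.* Normalize $\|\sigma\|=1$. By (7), factors $N^C$ can be absorbed into $e^{-c\Lambda}$ by decreasing $c$.

*The function $u$ is small below the strip.* Let $x$ lie in the strip and $z=(1-s)x$, with $0<s<1$. If $s\le\theta\ell_0$, then $z$ is within $c_0\ell_0$ of the center of a window of scale $\ell_0$, and Lemma 4.2 applies.

Otherwise let $\ell$ be the largest scale with $\theta\ell\le s$, so that $s\le2\ell$. Choose $p\in\mathcal N_\ell$ within $\theta\ell$ of $x$. It is the center of a window at height $h$, and $|z-p|\le2s$. Hence $\tau_0\ge1/(4s)\ge\max(1/4,1/(8\ell))$. For $r=\sqrt{\ell_0\ell}$ we get $(r/\delta)\min(1,r\tau_0)\ge\Lambda/8$, and Lemma 4.3 applies. In both cases $|u(z)|\le\varepsilon_1:=e^{-c\Lambda}$.

*The potential is small on the cone over the strip.* Laplace's equation reads $\partial_\rho(\rho^2\partial_\rho U^\sigma(\rho x))=-u(\rho x)$. So $|\partial_\rho U^\sigma(\rho x)|\le\varepsilon_1/\rho$ for $0<\rho<1$. For $|z|\le1/2$, the function $|z-\cdot|^{-1}$ is $C|z|$-Lipschitz on the sphere, so $|U^\sigma(z)|\le C|z|$. Integrate from $\rho=\varepsilon_1$, and use $U^\sigma(\rho x)=\rho^{-1}U^\sigma(x/\rho)$ for $\rho>1$. We obtain, for $x$ in the strip and all $\rho>0$,
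$$|U^\sigma(\rho x)|\le\varepsilon_2\min(1,1/\rho),\qquad\varepsilon_2=C\sqrt{\varepsilon_1}. \tag{8}$$

*The cone separates the two sides.* Let $\psi(z)$ be a smooth function of $z_3/|z|$, equal to $1$ below $h-\ell_0$ and to $0$ above $h-\ell_0/2$, with $|\nabla^j\psi|\le C(\ell_0|z|)^{-j}$ for $j\le2$. Since $\sigma$ vanishes on the strip, $\sigma^-=\psi\sigma$.

Let $y\ne0$ satisfy $y_3/|y|\ge h-\ell_0/4$, and put $f(z)=\psi(z)/|z-y|$. On the support of $\psi$ we have $|z-y|\ge c\ell_0(|z|+|y|)$. So $\Delta f$ is supported in the cone over the strip, and
$$|\Delta f(z)|\le C\ell_0^{-3}|z|^{-2}(|z|+|y|)^{-1}.$$
The function $f$ is bounded near the origin, so its distributional Laplacian has no term there. It tends to zero at infinity. Hence $f(x)=-\frac1{4\pi}\int\Delta f(z)|z-x|^{-1}dz$. Integrating against $\sigma$ and using (8),
$$|U^{\sigma^-}(y)|=\frac1{4\pi}\Big|\int U^\sigma\Delta f\,dz\Big|\le C\varepsilon_2\,\ell_0^{-3}\log(2+1/|y|). \tag{9}$$

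If $y\in\mathbb S^2$ and $y_3\ge h-\delta$, then (9) holds on the ball of radius $\delta/2$ about $y$. There $U^{\sigma^-}$ is harmonic, so the gradient bound follows.

For the mass, use (9) at $y=(0,0,\varepsilon_2)$. The function $\psi(x)(|x-y|^{-1}-1)$ is $C\varepsilon_2/\ell_0$-Lipschitz on the sphere. So $\sigma^-(\mathbb S^2)$ differs from $U^{\sigma^-}(y)$ by at most $C\varepsilon_2/\ell_0$.

The statement for $\sigma^+$ follows by reflection. ∎

## 6. A nearly tight lower bound

**6.1. Rounding a feasible functional.** Let $L$ be feasible and let $R_0$ be a set of cells. It will be empty for Theorem 1.1. With $h_0=h_1$, put
$$V_j=R_0\cup W(h_{j-1})\cup W(h_j)\qquad(1\le j\le n),$$
and assume $\#V_j\le t-k_0$ for all $j$.

By Lemma 5.1, $Q_j\subset V_j$, and each cell belongs to $V_j$ for an interval of indices $j$. Sample the contents of $V_1$ from $\pi_{V_1}$. Then, successively, sample the new cells of $V_j$ from $\pi_{V_j}$, conditionally on the contents of $V_j\cap V_{j-1}$. This gives a random set $Y$, with at most one point per cell, such that $Y\cap V_j$ has law $\pi_{V_j}$ for every $j$. Write $\mathbb E$ for the expectation over $Y$, and put
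$$\mu_j=\mu_{V_j}(Y\cap V_j),\qquad\sigma_j=\mu_{j+1}-\mu_j,\qquad D=\sum_{j<n}\|\sigma_j\|\le2nN .$$
We take $C_1$ large enough that $2nN\varepsilon<1$.

**Proposition 6.1.** *Almost surely, $|Y|=N$ and $|F(y;Y)|\le\varepsilon D$ for all $y\in Y$. For every Borel event $A$ determined by the contents of $R_0$,*
$$\big|L(1_AE)-\mathbb E[1_AE(Y)]\big|\le N\varepsilon\,\mathbb E[1_AD]. \tag{10}$$

*Proof.* Identify $Y$ with its counting measure. Both $V_i$ and $V_{i+1}$ contain $W(h_i)$. By Lemma 2.1, the measures $\mu_i$ and $\mu_{i+1}$ have mass $N$, agree with $Y$ on $W(h_i)$, and hold each point of $Y\cap W(h_i)$ in equilibrium. These points meet every cap of radius $3\kappa\delta$ in $W(h_i)$. So $\sigma_i$ is silent on every window at height $h_i$, and Proposition 5.2 applies to it.

Since $\sigma_i$ vanishes on all cells meeting the strip, $\sigma_i^-$ is its restriction to $Q_1\cup\dots\cup Q_i$, and $\sigma_i^+$ is its restriction to the other cells. Also $\mu_j=Y$ on $Q_j$. Induction on $j$, upwards and downwards, gives
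$$(\mu_j-Y)|_{<j}=\sum_{i<j}\sigma_i^-,\qquad(\mu_j-Y)|_{>j}=-\sum_{j\le i<n}\sigma_i^+, \tag{11}$$
where the restrictions are to the cells of smaller or larger index.

For $j=n$, the first identity gives $\big|N-|Y|\big|\le\varepsilon D<1$. So $|Y|=N$.

Let $y\in Y\cap Q_j$. Then $y_3\ge h_i-\delta$ for $i<j$, and $y_3\le h_i+\delta$ for $i\ge j$. The measure $\mu_j$ exerts no tangential force on $y$, so (11) gives $|F(y;Y)|\le\varepsilon D$.

Finally, write $E$ as a sum over pairs of cells and group the terms by the larger index. The definition of $\mu_j$ gives
$$L(1_AE)=\mathbb E\Big[1_A\sum_j\sum_{y\in Y\cap Q_j}U^{\mu_j|_{<j}}(y)\Big].$$
With $Y$ in place of $\mu_j$, the double sum equals $E(Y)$. By (11), this replacement changes each of its $N$ terms by at most $\varepsilon D$. ∎

**6.2. Proof of Theorem 1.1.** By Lemma 2.1 we may assume $t<n$. Put $\Lambda=ct/(\sqrt N\log N)$ with $c$ small, so that $\Lambda\le\sqrt N$. If $\Lambda<C_1\log N$, the theorem follows for large $C$ from $0\le E_{N,t}\le E_N^*\le N^2$.

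Otherwise (7) holds. With $R_0=\emptyset$, Lemma 5.1 gives $\#V_j\le t/2\le t-k_0$. Since $|Y|=N$, we have $E(Y)\ge E_N^*$. So (10) gives $L(E)\ge E_N^*-2nN^2e^{-c_1\Lambda}$ for every feasible $L$. ∎

**6.3. Proof of Corollary 1.2.** By Theorem 1.1 we can choose a rational $B$ with $E_N^*-\eta<B<E_{N,t}$. Let $\mathcal K\subset C(\mathcal I_{2t})$ be the convex cone of kernels of functions $\sum\Phi_i^2-MP$, where $M\ge0$ and the $\Phi_i$ are $t$-point functions with continuous kernels.

Suppose the kernel of $E-B$ is not in the closure of $\mathcal K$. By the Hahn–Banach and Riesz theorems, some signed measure gives a functional $L$ that is nonnegative on $\mathcal K$ and has $L(E-B)<0$. The inequality $L(\Phi^2)\ge0$ extends to Borel kernels by bounded almost-everywhere approximation. Then $L(P)\ge0$, as in Lemma 2.1, and so $L(P)=0$. If $L(1)=0$, Cauchy–Schwarz would give $L(E-B)=0$. Thus $L/L(1)$ is feasible and has energy below $B$, a contradiction.

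So the kernel of $E-B$ is a uniform limit of elements of $\mathcal K$. By the Stone–Weierstrass theorem we may take $M$ rational and the kernels of the $\Phi_i$ to be, for each set size, symmetric polynomials with rational coefficients. ∎

## 7. Recovery of the minimizer from few cells

In this section $N$ exceeds a large absolute constant. We show that a configuration close to a copy of $X_*$ reveals that copy after few cells are read. The difficulty is that different copies may share most of their points.

**7.1. Copies can be told apart.**

**Lemma 7.1.** *There is $\alpha=c\delta$ with the following property. For any $M\ge2$ distinct copies of $X_*$, there is a cell on which no more than $(1-\alpha)M$ of them agree.*

*Proof.* For $g\in O(3)$ put $w(g)=|gX_*\setminus X_*|$. Then $w(g^{-1})=w(g)$ and $w(gg')\le w(g)+w(g')$. Let $H=\{g:w(g)\le\beta N\}$, where $\beta\le1/2$ is a small absolute constant.

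First, $|H|\le CN$. Call an ordered pair of distinct points of $X_*$ short if their distance is at most $4\kappa\delta$. By Lemma 3.1, each point begins at least one short pair and lies in at most $C$ of them. So each $g\in H$ maps at least $N/2$ short pairs to short pairs. At most two isometries map a given short pair to another. Hence $|H|N/2\le2(CN)^2$.

Second, a subgroup $\Gamma\subset H$ has order at most $C\sqrt N$. As a finite subgroup of $O(3)$, it has a cyclic rotation subgroup $\Gamma_0$ of index at most $120$. We have $\sum_{g\in\Gamma_0}|gX_*\cap X_*|\ge|\Gamma_0|N/2$, and at most two points lie on the axis. So some point off the axis has at least $|\Gamma_0|/4$ images in $X_*$. These are separated points on one circle, so there are at most $C\sqrt N$ of them.

Now suppose that more than $(1-\alpha)M$ of the copies agree on each cell. Two of the copies differ on some cell, so $\alpha M>1$. Two independent random members of the family differ on at most $2\alpha n$ cells on average. So some member differs on at most $4\alpha n$ cells from each of at least $M/2$ members. Hence the set $S=\{g:w(g)\le4\alpha n\}$ has more than $1/(2\alpha)$ elements. It is symmetric and contains the identity.

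Put $m=\lfloor\beta N/(4\alpha n)\rfloor$, which is at least an absolute constant times $1/\alpha$. Then $S^m\subset H$. If $S^m=S^{m-1}$, this set is a group, and $1/(2\alpha)\le C\sqrt N$. Otherwise some element has word length exactly $m$ in $S$. The prefixes $g$ of lengths $1,4,7,\dots$ below $m$ of a shortest word give disjoint sets $gS\subset S^m$. Thus $(m-1)|S|/3\le CN$. Both alternatives fail when $\alpha/\delta$ is a small enough absolute constant. ∎

**7.2. Anchors and elimination.**

**Lemma 7.2.** *Assume hypothesis (b) of Theorem 1.3. There is a deterministic Borel procedure that takes a set $Y$ with at most one point per cell, adaptively reads at most $C\sqrt N\log N$ cells, and returns a copy $\widehat X$. Whenever $|Y|=N$,*
$$\sum_{y\in Y}\operatorname{dist}(y,\widehat X)\le CN\lambda^{-1}d(Y). \tag{12}$$

*Proof.* The set $\mathcal A$ contains $1$ and the inner product of a short pair, so $\lambda\le C\delta^2\le\delta$. If a step below cannot be carried out, or no candidate survives, the procedure returns $X_*$.

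*Anchors.* Read the cells meeting the caps $B(e_i,2\kappa\delta)$, where $e_1,e_2,e_3$ is the standard basis. In each cap take the point $y_i$ of $Y$ with the smallest cell index. Let $G_y$ be their Gram matrix, and round its entries to nearest elements of $\mathcal A$ to obtain $G$. The columns $a_1,a_2,a_3$ of $(y_1\,y_2\,y_3)G_y^{-1/2}G^{1/2}$ have Gram matrix $G$. We require $G$ to be positive definite.

The *candidates* are the copies containing $a_1,a_2,a_3$. There are at most $N^3$ of them. Let $\mathcal Z$ be their union. A point of $\mathcal Z$ is determined by its inner products with the anchors, and these lie in $\mathcal A$. So distinct points of $\mathcal Z$ are at least $\lambda$ apart.

*Elimination.* While two or more candidates remain, take the first cell $Q$ supplied by Lemma 7.1 and read the cells within $\delta$ of it. Keep the candidates $Z$ with
$$Z\cap Q=\{z\in\mathcal Z\cap Q:\operatorname{dist}(z,Y)<\lambda/2\}.$$
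Each round reads $O(1)$ cells and keeps at most a fraction $1-\alpha$ of the candidates. So there are at most $C\sqrt N\log N$ rounds. Return the survivor.

If $d(Y)\ge c\lambda$, then (12) is trivial. Suppose $d(Y)<c\lambda$ with $c$ small, and let $X'$ be a nearest copy. By Lemma 3.1 the points $y_i$ exist. Their partners $x_i'\in X'$ have Gram matrix exactly $G$, by (b). Both $G$ and $G_y$ are close to the identity, so $|a_i-x_i'|\le Cd(Y)$. The orthogonal map sending each $x_i'$ to $a_i$ is therefore within $Cd(Y)$ of the identity.

This map carries $X'$ to a candidate $X''$ whose points are matched with those of $Y$ within $Cd(Y)<\lambda/2$. A point of $\mathcal Z$ is then within $\lambda/2$ of $Y$ exactly when it belongs to $X''$. So $X''$ survives every round, and (12) holds. ∎

## 8. From a nearly tight bound to an exact one

**8.1. Distance, force and energy.**

**Lemma 8.1.** *Under hypothesis (a) of Theorem 1.3, every $N$-point set $Y$ satisfies*
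$$d(Y)\le N^C\lambda^{-2}\Big(\max_{y\in Y}|F(y;Y)|+E(Y)-E_N^*\Big).$$

*Proof.* Write $d=d(Y)$ and let $C_2$ be large. If $d\ge\lambda N^{-C_2}$, the claim follows from (a).

Otherwise move a nearest copy to $Y$ along geodesics in unit time, and let $f(s)$ be the energy at time $s$. The points stay $\delta/10$ apart, so $|f'''|\le N^Cd^3$, with $C$ independent of $C_2$. Since $f'(0)=0$, Taylor's formula and (a) give
$$f'(1)\ge2(f(1)-f(0))-N^Cd^3\ge\lambda d^2 .$$
On the other hand, $f'(1)\le2\sqrt N\,d\,\max_y|F(y;Y)|$. ∎

**8.2. Proof of Theorem 1.3.** Put $\Lambda=C_3\log(N/\lambda)$, with $C_3\ge C_1$ chosen below. By Lemma 2.1 we may assume $t<n$. If the constant in the theorem is large enough, this forces $N$ to be large and (7) to hold.

Partition the inputs of the procedure in Lemma 7.2 according to the sequence of cells it reads. This gives finitely many events $A$. Each is determined by the contents of a set $R_A$ of at most $C\sqrt N\log N$ cells, and on $A$ the output $\widehat X$ depends only on those contents. Since $\sum_A1_A=1$, it suffices to prove
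$$L\big(1_A(E-E_N^*)\big)\ge0$$
for each $A$ and each feasible $L$.

Apply Section 6.1 with $R_0=R_A$. Lemma 5.1 and the assumption on $t$ give $\#V_j\le t-k_0$. Put
$$D_A=\mathbb E[1_AD],\qquad G_A=\mathbb E\big[1_A(E(Y)-E_N^*)\big]\ge0 .$$

We first compare $\mu_j$ with the counting measure of $\widehat X$. Put $I_j=\int\operatorname{dist}(x,\widehat X)\,d\mu_j(x)$. The caps of radius $\delta/20$ about the points of $\widehat X$ are disjoint, and each has $\mu_j$-mass at most one, by Lemma 2.1. The mass outside them is at most $20\sqrt N\,I_j$, and it equals the total deficit of the caps. Move the mass in each cap to its center, and use the remaining mass to fill the deficits. This shows
$$\|\mu_j-\widehat X\|\le C\sqrt N\,I_j .$$

For every cell $Q_a$, the set $R_A\cup Q_a$ lies in $V_a$. Its contents therefore have the same law under $L$ and under $\mathbb E$. Summing over the cells,
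$$\mathbb E[1_AI_j]=L\Big(1_A\sum_{x\in X}\operatorname{dist}(x,\widehat X)\Big)=\mathbb E\Big[1_A\sum_{y\in Y}\operatorname{dist}(y,\widehat X)\Big].$$
With (12) and the triangle inequality for $\|\cdot\|$, we obtain
$$D_A\le N^C\lambda^{-1}\,\mathbb E[1_Ad(Y)] .$$

By Proposition 6.1, the forces in $Y$ are at most $\varepsilon D$. Lemma 8.1 now gives
$$D_A\le K(\varepsilon D_A+G_A),\qquad K=(N/\lambda)^C,$$
where this $C$ does not depend on $\Lambda$. Choose $C_3$ so that $\varepsilon=e^{-c_1\Lambda}\le1/(2NK)$. Then $D_A\le2KG_A$, and (10) yields
$$L\big(1_A(E-E_N^*)\big)\ge G_A-N\varepsilon D_A\ge0. \qquad∎$$

## 9. Concluding remarks

*Scope.* The constants are not optimized, and no new value of $N$ is solved here. Each level is an infinite-dimensional program, and we have not bounded the degrees or coefficients in Corollary 1.2. We do not know that the hypotheses of Theorem 1.3 hold for every $N$, nor a general lower bound for $\lambda$ that would make the level sublinear.

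*The role of the constraints.* Force balance and covering are used to make $\sigma_j$ silent, and the proof does not apply to the hierarchy of [6] without them. Semidefiniteness serves only to produce the local laws and Lemma 2.1. The force condition $L(\sum_x|F(x;X)|^2)=0$ is one linear equation in the statistics of at most three points, so it can be tried in computations at low levels.

*Toward lower levels.* The numerical gap reported in [22] suggests that three points do not always suffice. We know of no proof that the level needed for the Thomson problem tends to infinity. It remains open whether the order $\sqrt N$ in Theorem 1.1 is necessary.
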